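# Partial Optimality for Second-Order (max, +)-Labeling Problems without Choosing a Label Ordering

Claude

*Autonomous unpublished manuscript*

A sufficient condition for the non-optimality of labels is given for finite-valued (max, +) problems of the second order. The largest set of labels that it removes is found in time polynomial in the input size, with the number of labels unbounded. This set contains every label removed by Kovtun's non-iterative auxiliary problems, or by the MQPBO method, under any ordering and splitting of the labels. Unless P = NP, the guarantee cannot be extended to all auxiliary problems.

## Introduction

The (max, +) problem [1] is NP-hard, while its supermodular subclass is solved by linear programming [2, 3]. Kovtun [4, 5] used this subclass to simplify arbitrary problems. His theorem [5, Theorem 1] compares the given problem with an auxiliary supermodular one and removes the labels lying below the lowest optimum of the latter. The outcome depends on how the labels are ordered and split in each pixel, and [5] leaves this choice open. With $n$ pixels and $l$ labels there are $(l!)^n$ orderings. Multi-label roof duality (MQPBO) [6, 7] has the same dependence on the ordering.

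Shekhovtsov and Hlaváč [8] related auxiliary problems to the linear programming relaxation. Shekhovtsov [9] then placed these methods in a common framework of improving label substitutions. The algorithms of [9, 11], which strengthen [10], find the best substitution certified by the relaxation among those that send every removed label to a *given* test labeling. For an unknown test labeling, [9] solves the case where each pixel is either fixed completely or left untouched, and shows that the general case is NP-hard. Kovtun's substitutions with an unknown ordering have the form of this general case.

This paper shows that, for second-order problems and the non-iterative constructions of [5], the ordering need not be chosen. We define stepwise improving substitutions, which may have any number of target labels in a pixel. One polynomial algorithm removes only non-optimal labels, and removes everything that any such substitution removes (Theorems 1 and 2). The class contains:

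- the Potts, one-against-all, many-against-many and general second-order constructions of [5], for all orderings and splittings (Theorem 3);
- the strong persistency of MQPBO, for all orderings (Theorem 4);
- when a test labeling is supplied, the substitutions of [11] for that labeling (Theorem 5).

There is also a problem in which the algorithm removes labels although no nontrivial pixelwise map is strictly improving. Theorem 6 gives the limits of the approach. It is NP-hard to decide whether a successful ordering exists, and it is NP-hard to match *all* auxiliary problems.

Substitutions and their extension to stochastic matrices come from [9]. The outer loop of our algorithm follows the pruning scheme of [10, 11]. Replacing a label by a mixture of labels goes back to [12], and iterating a random operation is familiar from [13]. The new step is Lemma 4, which shows that the substitutions can be iterated independently in different pixels.

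## The basic definitions

Let $T$ be ***a vision field*** of $n$ pixels and $L$ a set of $l$ ***labels***. Each pair of neighboring pixels is listed once, in an arbitrary fixed direction, in a set $E$. ***The quality*** of a labeling $k\in L^T$ is

$$Q(k)=\sum_{t\in T}q_t(k_t)+\sum_{e=(t,t')\in E}g_e(k_t,k_{t'}).\tag{1}$$

It is to be maximized. The functions $q_t,g_e$ are tables of rational numbers. Let $G$ be the maximum of $1$ and their absolute values, and put $B=4Gn$. When a pair $e=(t,t')$ is fixed, we omit the indices and mark the objects of $t'$ by a prime.

Suppose that the labels are ordered in each pixel, and let $\vee,\wedge$ denote maximum and minimum. A function $\hat Q$ is ***supermodular*** if $\hat Q(k)+\hat Q(k')\le\hat Q(k\vee k')+\hat Q(k\wedge k')$ for all $k,k'$. For the form (1) this means that every pairwise term is supermodular. Such a function has a lowest optimal labeling $y$. It is ***an auxiliary problem*** for $Q$ if

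$$Q(k\vee y)-Q(k)\ge\hat Q(k\vee y)-\hat Q(k)\quad\text{for all }k.\tag{2}$$

In this case $Q(k\vee y)>Q(k)$ whenever $k\vee y\ne k$, so every optimal labeling of $Q$ is at least $y$ [5, Lemma 1 and Theorem 1].

The remaining definitions use no ordering. Fix nonempty ***candidate sets*** $Y_t\subseteq L$. The principal choice is $Y_t=L$, and singletons describe a test labeling. ***A window*** of the pixel $t$ is a set $S=Y_t\cup\{a\}$ with $a\in L$. If $Y_t=L$, the only window is $L$.

***A substitution*** $p$ is a family of maps $p_t:L\to L$ with $p_t\circ p_t=p_t$ and $p_t(b)\in Y_t\cup\{b\}$. It ***removes*** the label $b$ in $t$ if $p_t(b)\ne b$. ***Flows*** for $p$ are numbers $f_{e,t}(b)$, $t\in e$, that vanish when $p_t(b)=b$ and satisfy

$$q_t(p_t(b))-q_t(b)+\sum_{e\ni t}f_{e,t}(b)>0\quad\text{when }p_t(b)\ne b.\tag{3}$$

We call $p$ ***termwise improving*** if it has flows such that, for all $e$ and $b,b'\in L$,

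$$g(p(b),p'(b'))-g(b,b')\ge f(b)+f'(b').\tag{4}$$

We call $p$ ***stepwise improving*** if it has flows such that, for all $e=(t,t')$, all windows $S$ of $t$ and all $b'\in L$,

$$\sum_{y\in p(S)}\ \min_{b\in S:\,p(b)=y}\big[g(y,b')-g(b,b')-f(b)\big]+\min_{r\in p(S)}\big[g(r,p'(b'))-g(r,b')\big]\ge f'(b').\tag{5}$$

In (5) the first pixel moves first, and its worst loss is counted once for each target. The gain of the second pixel must cover these losses, whichever surviving label the first pixel holds.

Every summand of the first sum is nonpositive, as the choice $b=y$ shows. Dropping all summands except that of $y=p(b)$ and taking $r=p(b)$, we see that (5) implies (4).

## A linear relaxation of stepwise improving substitutions

For a family $K$ of sets $K_t\subseteq L$ we define a system $\Sigma(K)$. Its main unknowns are numbers $f_{e,t}(b)$ and stochastic matrices $P_t$ on $L$ with $P_t(b,y)=0$ for $y\notin Y_t\cup\{b\}$. We require

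$$\varepsilon_t(b):=\sum_yP_t(b,y)q_t(y)-q_t(b)+\sum_{e\ni t}f_{e,t}(b)\ge0.\tag{6}$$

For $b\in K_t$ we also require $P_t(b,b)=1$ and $f_{e,t}(b)=0$ for all $e\ni t$. Each pair $e=(t,t')$, together with each window $S$ of $t$, has its own copy of the following unknowns and constraints.

*The first pixel.* For $y\in S$, ***a $y$-move*** is a triple $(D,\phi,s)$. Here $D\subseteq S\setminus\{y\}$, the vector $\phi\in[-B,B]^S$ vanishes outside $D$, $s\in[0,B]^L$, and

$$g(b,b')+\phi(b)\le g(y,b')+s(b')\quad\text{for all }b\in D,\ b'\in L.\tag{7}$$

Let $X_y$ be the convex hull of the vectors $(1_D,\phi,s)$ over all $y$-moves. We introduce unknown points $(\xi_y,\phi_y,s_y)\in X_y$ and require, for $b\in S$,

$$\xi_y(b)=P(b,y)\quad(y\ne b),\qquad\sum_{y\in S}\phi_y(b)=f(b).\tag{8}$$

Put $\sigma(b')=\sum_{y\in S}s_y(b')$.

*The second pixel.* The following is done separately for every $b'\in L$. For each pair $j=(y'_j,r_j)\in L\times S$ define

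$$c_j=g(r_j,y'_j)-g(r_j,b'),\qquad U_j=\{r\in S:\ g(r,y'_j)-g(r,b')\ge c_j\}.$$

We introduce nonnegative unknowns $\omega_j$ and $\nu_j(b,y)$ for $b,y\in S$, with $\nu_j(b,y)=0$ for $y\notin U_j$. They must satisfy

$$\sum_{j:\,y'_j=y'}\omega_j=P'(b',y'),\qquad\sum_y\nu_j(b,y)=\omega_j,\qquad\sum_j\nu_j(b,y)=P(b,y),\tag{9}$$

$$\sum_j\omega_jc_j-\sigma(b')\ge f'(b').\tag{10}$$

A solution of $\Sigma(K)$ is ***strict*** if $\varepsilon_t(b)>0$ for all $t$ and all $b\notin K_t$.

***Lemma* 1.** *If $p$ is stepwise improving and $K_t=p_t(L)$, then $\Sigma(K)$ has a strict solution.*

**Proof.** Take the 0–1 matrices of the maps $p_t$ and the flows of $p$. Inequality (4), with a surviving label in the other pixel, bounds each flow above by $2G$. Then (3) bounds each flow below by $-2Gn$.

For $y\in p(S)$ use the move with $D=\{b\in S\setminus\{y\}:p(b)=y\}$ and $\phi=f\cdot1_D$. Let $s(b')\in[0,4G]$ be minus the summand of $y$ in (5). For other $y$ use the move $(\emptyset,0,0)$.

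Given $b'$, let $r$ attain the last minimum in (5), and let $j=(p'(b'),r)$. Then $U_j\supseteq p(S)$. We may therefore put $\omega_j=1$ and $\nu_j=P$ on $S\times S$, with the other $\omega$ and $\nu$ equal to zero. Now (10) is (5), and strictness is (3). ∎

***Lemma* 2.** *The solutions of $\Sigma(K)$ form a nonempty polytope. A rational linear function can be maximized over it in polynomial time.*

**Proof.** The identity substitution gives a solution. The flows of first pixels are bounded by (8). The flows of second pixels are bounded above by (10), and then below by (6). The other unknowns are bounded by definition.

We use two results from [15]. A supermodular set function given by an evaluation oracle can be maximized in polynomial time. For rational polyhedra whose vertices or defining inequalities have polynomial bit length, optimization and separation are polynomially equivalent.

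First consider maximizing $\beta\cdot1_D+\alpha\cdot\phi+\gamma\cdot s$ over $y$-moves. For fixed $D$ and $s$, each $\phi(b)$ with $b\in D$ ranges over the nonempty interval $[-B,m_b(s)]$, where

$$m_b(s)=\min\Big\{B,\ \min_{b'}\big[g(y,b')-g(b,b')+s(b')\big]\Big\}.$$

So the best value is $\Gamma(D,s)=\gamma\cdot s+\sum_{b\in D}u_b(s)$. Here $u_b=\beta_b+\alpha_bm_b$ if $\alpha_b\ge0$, and $u_b=\beta_b-\alpha_bB$ otherwise.

The function $m_b$ is nondecreasing, and $m_b(s_1\wedge s_2)=\min\{m_b(s_1),m_b(s_2)\}$. Hence $u_b$ is nondecreasing and supermodular. Using supermodularity for $b\in D_1\cap D_2$, and monotonicity for $b$ in only one of the sets, we obtain

$$\Gamma(D_1,s_1)+\Gamma(D_2,s_2)\le\Gamma(D_1\cup D_2,s_1\vee s_2)+\Gamma(D_1\cap D_2,s_1\wedge s_2).$$

Thus $D\mapsto\max_s\Gamma(D,s)$ is supermodular; this is the partial maximization argument of Topkis [14]. Each of its values is computed by a linear program of polynomial size. So we can optimize over $X_y$.

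Every vertex of $X_y$ is a vertex of the explicitly given polytope of moves with a fixed $D$, and so has polynomial bit length. Hence we can separate over $X_y$. The system $\Sigma(K)$ consists of polynomially many such membership constraints and explicit linear constraints. We can therefore separate over it, and hence optimize over it. ∎

## Independent random walks on the labels

In this section a strict solution of $\Sigma(K)$ is fixed. Each $P_t$ is regarded as a Markov chain, in which the labels of $K_t$ are absorbing. A chain started at $a$ stays in the window $Y_t\cup\{a\}$.

***Lemma* 3.** *From any initial label, the chain $P_t$ spends finite expected time outside $K_t$.*

**Proof.** Fix a labeling $k$. For a pair $e=(t,t')$ take the window $S=Y_t\cup\{k_t\}$. From (7), (8) and $s\ge0$ we get

$$\phi_y(b)\le P(b,y)[g(y,b')-g(b,b')]+s_y(b').$$

Summation over $y$ gives

$$\sum_yP(b,y)[g(y,b')-g(b,b')]\ge f(b)-\sigma(b').$$

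Consider the chain on $S\times L$ that, in the state $(b,b')$, chooses $(j,y)$ with probability $\nu_j(b,y)$ and passes to $(y,y'_j)$. By (9), its coordinates evolve according to $P$ and $P'$. Since $y\in U_j$, we have $g(y,y'_j)-g(y,b')\ge c_j$. By (10), the expected increase of $g$ in one step is therefore at least $f(b)+f'(b')$. Consequently, for every $M$,

$$\sum_{m<M}\big[(P^mf)(k_t)+(P'^mf')(k_{t'})\big]\le2G.$$

Also $\sum_{m<M}P_t^m(P_tq_t-q_t)=P_t^Mq_t-q_t\le2G$. Adding these inequalities over all pairs and pixels yields

$$\sum_t\sum_{m<M}(P_t^m\varepsilon_t)(k_t)\le2G(n+|E|).$$

The lemma follows, because $\varepsilon_t$ is nonnegative and is positive outside $K_t$. ∎

The joint chains in this proof exist only for separate pairs. They need not come from a distribution on labelings of the whole field. The next lemma replaces them by independent chains.

***Lemma* 4.** *Let $e=(t,t')\in E$. Let $Z,Z'$ be the absorption points of independent chains $P,P'$ started at $a,a'$. Then*

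$$\mathbb E\,g(Z,Z')-g(a,a')\ge\sum_{m\ge0}(P^mf)(a)+\sum_{m\ge0}(P'^mf')(a').\tag{11}$$

**Proof.** Both series converge absolutely by Lemma 3. Take $S=Y_t\cup\{a\}$ and $A=K_t\cap S$.

*A walk with rewards.* Write each point $(\xi_y,\phi_y,s_y)$ as a finite convex combination of $y$-moves. List all moves used, for all $y$, as $(D^i,\phi^i,s^i)$, with targets $y^i$ and coefficients $\lambda_i>0$. Then

$$\sum_i\lambda_is^i(b')=\sigma(b'),\qquad\sum_{i:\,b\in D^i}\lambda_i=1-P(b,b).$$

From a label $b$, the walk takes each move $i$ with $b\in D^i$ with probability $\lambda_i$. It then passes to $y^i$ and receives the reward $\phi^i(b)$. With the remaining probability it stays and receives nothing.

By (8), this walk has transition matrix $P$, and its expected reward at $b$ is $f(b)$. Let $F$ be its total reward. Subscripts of $\Pr$ and $\mathbb E$ denote the initial label. By Lemma 3, $\mathbb E_b|F|<\infty$ for all $b\in S$, and $\mathbb E_aF=\sum_m(P^mf)(a)$. Put $\pi_z=\Pr_a(Z=z)$, so that $\sum_{z\in A}\pi_z=1$.

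*A potential.* For $h:S\to\mathbb R$ and $A\subseteq U\subseteq S$, define

$$\psi_b(z,\theta)=\Pr\nolimits_b\big(Z=z,\ h(b)+F>\theta\big),$$

$$V(h,U)=\theta_0+\sum_{z\in A}\int_{\theta_0}^{\infty}\min\Big\{\pi_z,\ \max_{b\in U}\psi_b(z,\theta)\Big\}\,d\theta,\tag{12}$$

where $\theta_0\le\min h$. The integrals are finite because $F$ is integrable. For $\theta<h(z)$ we have $\psi_z(z,\theta)=1$, so the integrand equals $\pi_z$. Hence $V$ does not depend on $\theta_0$.

The potential is monotone in $U$ and in the values of $h$ on $U$. Adding a constant to $h$ adds the same constant to $V$. Therefore

$$h_2\ge h_1+c\ \text{ on }U\quad\Longrightarrow\quad V(h_2,S)\ge V(h_1,U)+c.\tag{13}$$

For $U=S$ the integrand is at least $\psi_a(z,\theta)$, since $\psi_a(z,\theta)\le\pi_z$. Thus

$$V(h,S)\ge\theta_0+\int_{\theta_0}^\infty\Pr\nolimits_a(h(a)+F>\theta)\,d\theta\ge h(a)+\mathbb E_aF.\tag{14}$$

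*The loss from restricting the labels.* Fix $b'$, put $h=g(\cdot,b')$, and consider only indices $j$ with $\omega_j>0$. For $z\in A$, (9) and $P(z,z)=1$ give $\nu_j(z,z)=\omega_j$. So $A\subseteq U_j$. We claim that

$$V(h,S)-\sum_j\omega_jV(h,U_j)\le\sigma(b').\tag{15}$$

Fix $z$ and $\theta$ and omit them from the notation. Let $b$ maximize $\psi_b$ over $S$, and let $\mu_j=\max_{r\in U_j}\psi_r\le\psi_b$. The integrand of the left side of (15) is

$$\sum_j\omega_j\big[\min\{\pi_z,\psi_b\}-\min\{\pi_z,\mu_j\}\big]\le\psi_b-\sum_j\omega_j\mu_j\le\psi_b-\sum_yP(b,y)\psi_y.$$

The last step uses $\omega_j\mu_j\ge\sum_y\nu_j(b,y)\psi_y$ and (9). Conditioning on the first step of the walk from $b$, the right side equals

$$\sum_{i:\,b\in D^i}\lambda_i\Big[\Pr\nolimits_{y^i}\big(Z=z,\ h(b)+\phi^i(b)+F>\theta\big)-\Pr\nolimits_{y^i}\big(Z=z,\ h(y^i)+F>\theta\big)\Big].$$

By (7), this is at most

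$$\sum_i\lambda_i\Pr\nolimits_{y^i}\big(Z=z,\ \ h(y^i)+F\le\theta<h(y^i)+F+s^i(b')\big).$$

This bound is nonnegative and no longer involves the maximizer $b$. Summing it over $z$ and integrating over all real $\theta$ gives $\sum_i\lambda_is^i(b')=\sigma(b')$. This proves (15).

*The second chain.* Put $W(b')=V(g(\cdot,b'),S)$. By the definition of $U_j$, we have $g(\cdot,y'_j)\ge g(\cdot,b')+c_j$ on $U_j$. Hence (9), (13), (15) and (10) give

$$(P'W)(b')=\sum_j\omega_jW(y'_j)\ge\sum_j\omega_j\big[V(g(\cdot,b'),U_j)+c_j\big]\ge W(b')+f'(b').$$

Iterating this inequality, passing to the limit and applying (14), we obtain

$$\mathbb E\,W(Z')\ge g(a,a')+\mathbb E_aF+\sum_{m\ge0}(P'^mf')(a').$$

It remains to evaluate $W(z')$ for $z'\in K_{t'}$. Here $f'(z')=0$, and $\omega_j>0$ implies $y'_j=z'$ and $c_j=0$. So (10) forces $s^i(z')=0$ for every $i$.

Let $h=g(\cdot,z')$. Summing (7) along the walk shows that $h(b)+F\le h(Z)$ almost surely, for every initial label $b$. The integrand in (12) therefore vanishes for $\theta\ge h(z)$, and $W(z')=\sum_z\pi_zg(z,z')$. Thus $\mathbb E\,W(Z')=\mathbb E\,g(Z,Z')$ for independent $Z,Z'$, which gives (11). ∎

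## The main result

***Theorem* 1. (*Sufficient condition for partial optimality*)** *Let $Q$ have the form (1). If $\Sigma(K)$ has a strict solution for some candidate sets, then every optimal labeling $k^*$ satisfies $k^*_t\in K_t$ in every pixel.*

**Proof.** Start independent chains $P_t$ at the labels $k_t^*$, and let $Z$ be the labeling formed by their absorption points. We have

$$\mathbb E\,q_t(Z_t)-q_t(k_t^*)=\sum_{m\ge0}\big(P_t^m(P_tq_t-q_t)\big)(k_t^*).$$

Adding these equalities and the inequalities (11) gives

$$0\ge\mathbb E\,Q(Z)-Q(k^*)\ge\sum_t\sum_{m\ge0}(P_t^m\varepsilon_t)(k_t^*)\ge\sum_t\varepsilon_t(k_t^*).$$

Hence every $\varepsilon_t(k^*_t)$ is zero, and $k_t^*\in K_t$ by strictness. ∎

***Theorem* 2. (*The largest reduction*)** *Let $Q$ have the form (1), and let candidate sets be given. Among the families $K$ for which $\Sigma(K)$ has a strict solution, there is a least one, $K^*$. It can be computed in time polynomial in $n$, $l$ and the bit length of the data. Every optimal labeling lies in $\prod_tK_t^*$, and $K^*_t\subseteq p_t(L)$ for every stepwise improving substitution $p$ and every pixel $t$.*

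**Proof.** Start with all $K_t$ empty. For each $t$ and each $b\notin K_t$, maximize $\varepsilon_t(b)$ over $\Sigma(K)$. If some maximum is zero, add the corresponding label to $K_t$ and repeat. Otherwise stop. There are at most $nl+1$ rounds, so the time is polynomial by Lemma 2.

At termination, the average of the maximizers is a strict solution. If no label remains outside $K$, the identity substitution gives one.

Suppose that $\Sigma(K^0)$ has a strict solution. As long as $K\subseteq K^0$, this solution also satisfies $\Sigma(K)$. Every label outside $K^0$ then has a positive maximum and is not added. So $K\subseteq K^0$ throughout, and the output is the least family. The remaining assertions follow from Theorem 1 and Lemma 1. ∎

The comparisons in the next three sections hold for any choice of the directions in $E$.

## Auxiliary problems under all orderings and splittings

***An equivalent transformation*** by functions $\varphi_{e,t}:L\to\mathbb R$ replaces $q_t$ by $q_t+\sum_{e\ni t}\varphi_{e,t}$, and $g(b,b')$ by $g(b,b')-\varphi(b)-\varphi'(b')$. A supermodular problem of the form (1) has an equivalent transformation after which every optimal labeling maximizes every term [2, 3].

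***Lemma* 5.** *Let $\hat Q$ be a supermodular problem of the form (1) with lowest optimal labeling $y$. There are functions $\chi_{e,t}$ with $\chi_{e,t}(y_t)=0$ such that*

$$\begin{aligned}&\hat g(y,y')-\hat g(b,b')\ge\chi(b)+\chi'(b')&&\text{for all }e,b,b',\\&\hat q_t(y_t)-\hat q_t(b)+\sum_{e\ni t}\chi_{e,t}(b)>0&&\text{for all }t\text{ and }b<y_t.\end{aligned}\tag{16}$$

**Proof.** Add $\delta>0$ to $\hat q_t(b)$ for all $b<y_t$. These labels occur in no optimal labeling, so $y$ stays optimal for small $\delta$. Take the transformation just cited for the perturbed problem, and put $\chi_{e,t}(b)=\varphi_{e,t}(y_t)-\varphi_{e,t}(b)$. ∎

Let $\hat Q$ be supermodular of the form (1), with the same set $E$ and with lowest optimal labeling $y$. Denote by $k^{t}$ the labeling $k$ with $k_t$ replaced by $k_t\vee y_t$. We call $\hat Q$ ***a pixelwise auxiliary problem*** if

$$Q(k^t)-Q(k)\ge\hat Q(k^t)-\hat Q(k)\quad\text{for all }k,t.\tag{17}$$

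Raising the pixels one after another shows that (17) implies (2).

The Potts, one-against-all, many-against-many and general second-order constructions of [5] are all pixelwise. Indeed, they set $\hat q=q$ and require that $g-\hat g$ not decrease when the maximum with certain label pairs is taken; see the systems (19), (23), (31) and (34) of that paper. In each case these pairs include ($y_t$, lowest label) and (lowest label, $y_{t'}$). Summing over the neighbors of a pixel gives (17).

***Theorem* 3.** *Let $Y_t=L$ for all $t$. Let $y$ be the lowest optimal labeling of any pixelwise auxiliary problem, under any orderings of the labels. Then $k\mapsto k\vee y$ is stepwise improving. In particular, $K_t^*$ contains no label below $y_t$.*

**Proof.** For $b\le y_t$, let $d_{e,t}(b)$ be the least increment of $g_e-\hat g_e$ caused by replacing $b$ with $y_t$, over all labels of the other pixel of $e$. The neighbors of $t$ are distinct, so one labeling attains all these minima. Hence (17) gives

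$$(q_t-\hat q_t)(y_t)-(q_t-\hat q_t)(b)+\sum_{e\ni t}d_{e,t}(b)\ge0.$$

Put $f_{e,t}=\chi_{e,t}+d_{e,t}$ on the labels $b\le y_t$, and zero elsewhere. Then (3) follows from (16).

Fix a pair $e$. Let $b\le y\le r$, let $b'$ be arbitrary, and put $u'=b'\wedge y'$. The definition of $d$ and the supermodularity of $\hat g$ give

$$\begin{aligned}g(y,b')-g(b,b')&\ge\hat g(y,u')-\hat g(b,u')+d(b),\\g(r,b'\vee y')-g(r,b')&\ge\hat g(y,y')-\hat g(y,u')+d'(u').\end{aligned}$$

Both sides of the second inequality vanish if $b'\ge y'$. By (16), the right sides add up to at least $f(b)+f'(b')$. This proves (5), because only the summand of $y$ can be nonzero there. ∎

## Multi-label roof duality under all orderings

Order the labels arbitrarily. Write each $g=g^++g^-$ with $g^+$ and $-g^-$ supermodular, and put

$$\tilde g(u,w;u',w')=g^+(u,u')+g^+(w,w')+g^-(u,w')+g^-(w,u'),$$

$$\tilde Q(u,w)=\sum_t[q_t(u_t)+q_t(w_t)]+\sum_{e=(t,t')}\tilde g_e(u_t,w_t;u_{t'},w_{t'}).$$

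This is a supermodular problem on two copies of $T$, with the order reversed in the second copy. Let $(y,v)$ be its lowest optimal labeling. By symmetry $(v,y)$ is also optimal, so $y\le v$.

MQPBO [6, 7] is the case where $g^+$ and $g^-$ collect the positive and the negative mixed second differences of $g$. Its strong persistency result keeps the labels in the intervals $[y_t,v_t]$.

***Theorem* 4.** *Let $Y_t=L$ for all $t$. For any orderings and any such decomposition, the substitution $p(k)=(k\vee y)\wedge v$ is stepwise improving. In particular, $K_t^*\subseteq[y_t,v_t]$.*

**Proof.** Apply Lemma 5 to $\tilde Q$, and add the four pairwise inequalities arising from $e$. We obtain functions $\chi,\eta,\chi',\eta'$, vanishing at $y,v,y',v'$ respectively, with

$$\tilde g(y,v;y',v')-\tilde g(b,c;u',w')\ge\chi(b)+\eta(c)+\chi'(u')+\eta'(w').$$

Put $f(b)=\chi(b\wedge y)+\eta(b\vee v)$, and define $f'$ likewise. The second line of (16) gives (3).

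Let $b\le y\le r\le v\le c$. For an arbitrary $b'$ put $u'=b'\wedge y'$ and $w'=b'\vee v'$, so that $u'\le b'\le w'$. Supermodularity of $g^+$ and $-g^-$ gives

$$\begin{aligned}g(y,b')-g(b,b')&\ge\tilde g(y,c;u',w')-\tilde g(b,c;u',w'),\\g(v,b')-g(c,b')&\ge\tilde g(y,v;u',w')-\tilde g(y,c;u',w'),\\g(r,p'(b'))-g(r,b')&\ge\tilde g(y,v;y',v')-\tilde g(y,v;u',w').\end{aligned}$$

The last line uses $y\le r\le v$. In it $(u',w')=(b',v')$ if $b'<y'$, and $(u',w')=(y',b')$ if $b'>v'$; otherwise both sides vanish.

The right sides add up to at least $f(b)+f(c)+f'(b')$. If $y<v$, minimizing over $b,c,r$ gives (5). If $y=v$, then (5) follows from the cases $b=y$ and $c=v$. ∎

## Comparison with maximum persistency

In [9, 11] a substitution acts linearly on the local polytope, which is the feasible set of the standard relaxation [1, 3]. It is ***strictly relaxed-improving*** if it increases the linearized quality of every point that it moves.

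***Theorem* 5.** *Every strictly relaxed-improving substitution is termwise improving. A termwise improving substitution is stepwise improving if all the sets $Y_t$ are singletons, or if each $p_t$ is the identity or a constant.*

**Proof.** We use [9, Theorem 1]: if a substitution decreases the linearized quality at no point of the local polytope, then after some equivalent transformation it decreases no term.

Add $\delta>0$ to the quality of every removed label. This changes the gain of $p$ only at points that $p$ moves. The polytope has finitely many vertices, so the gain stays nonnegative for small $\delta$. Take the transformation for the perturbed problem. The flows $f_{e,t}(b)=\varphi_{e,t}(p_t(b))-\varphi_{e,t}(b)$ satisfy (3) and (4).

Under either assumption of the second statement, $p_t$ is the identity or a constant on each window $S$. In both cases (5) is the collection of the inequalities (4) with $b\in S$. ∎

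Thus the run with $Y_t=\{y_t\}$ removes every label removed by the maximum persistency algorithm [11] for the test labeling $y$. The run with $Y_t=L$ covers the strict all-to-one substitutions of [9, 10] for all test labelings at once. By Theorem 1, the outputs of the two runs may be intersected.

The condition can also succeed where all these substitutions fail. Take two pixels, $Y_t=L=\{1,2,3,4\}$, $q=0$, and

$$g=\begin{pmatrix}1&1&-1&-1\\1&1&-1&-1\\1&-3&4&0\\-3&1&0&4\end{pmatrix},$$

where rows correspond to the first pixel.

Let maps $p,p'$ strictly improve every labeling that they change. The labelings $(3,3)$ and $(4,4)$ are optimal, so both maps fix $3$ and $4$. If $p'(1)\ne1$, the labeling $(3,1)$ forces $p'(1)=3$, and then $(1,1)$ and $(2,1)$ force $p(1)=p(2)=3$. Likewise, $p'(2)\ne2$ forces $p(1)=p(2)=4$.

So if anything is moved, then $p$ moves some $b\in\{1,2\}$. Both $(b,1)$ and $(b,2)$ must then go to labelings of quality $4$. Hence $p'$ moves both $1$ and $2$, which is a contradiction. Therefore Theorem 1 of [5] removes nothing here, for any ordering and any auxiliary problem. The same holds for MQPBO and for [11] with any test labeling.

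Nevertheless, $\Sigma(K)$ has a strict solution with $K_t=K_{t'}=\{3,4\}$.

- For $b=1,2$, put $P(b,3)=P(b,4)=\frac12$, $P'(b,b+2)=1$ and $f(b)=f'(b)=\frac12$.
- In $X_3$ take half of the move with $D=\{1,2\}$, $\phi=\frac12 1_D$ and $s=(\frac12,\frac92,0,0)$. In $X_4$ do the same with $s=(\frac92,\frac12,0,0)$. In $X_1$ and $X_2$ take zero. Then $\sigma=(\frac52,\frac52,0,0)$.
- For $b'=1,2$ use the single index $j=(b'+2,3)$, which has $c_j=3$ and $U_j=\{3,4\}$. For $b'=3,4$ use $j=(b',3)$. In each case $\omega_j=1$ and $\nu_j=P$.

All constraints hold, so the algorithm removes every non-optimal label of this problem.

## Two NP-hard variants of the ordering problem

Call an auxiliary problem ***termwise*** if $\hat q=q$ and (2) holds for each pairwise term separately. This is inequality (18) of [5]. The next theorem is in the spirit of the hardness results of [9].

***Theorem* 6.** *The following holds already for three labels.*

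*(a) It is NP-hard to decide whether a given label is removed by some pixelwise auxiliary problem under some ordering.*

*(b) Unless P = NP, no polynomial algorithm keeps all labels of optimal labelings and removes every label that is removed by some termwise auxiliary problem under some ordering.*

**Proof.** It is NP-complete to decide whether a simple graph with $m$ edges has a cut of size at least $c$, where $1\le c\le m$ [16]. We may assume that the graph is connected, by identifying one vertex from each component. Direct its edges arbitrarily.

Let $L=\{0,1,2\}$ and $\kappa=(c-\frac12)/m$. Put $g(0,0)=\kappa$ and $g(0,i)=g(i,0)=-4m$ for $i=1,2$. Brackets below denote indicators, and a labeling $y\in\{1,2\}^T$ defines a cut of size $\operatorname{cut}(y)$. In all four problems constructed below, a labeling with both zero and nonzero labels has quality at most $3m-4m<0$.

(a) For $i,j\in\{1,2\}$ put $g(i,j)=2[i=1\text{ or }j=2]$. Let $q_t(1)$ be the in-degree of $t$ minus its out-degree, and let $q_t(0)=q_t(2)=0$. On $\{1,2\}^T$ we have $Q=2m-\operatorname{cut}$, so the constant labelings $1$ and $2$ are optimal. For $y\in\{1,2\}^T$ put

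$$\rho_e=\min_{i=1,2}\min\{g(i,y_{t'}),\,g(y_t,i)\}=2[y_t=1,\ y_{t'}=2].$$

Since $\sum_tq_t(y_t)=\sum_e([y_{t'}=1]-[y_t=1])$, we get $\sum_tq_t(y_t)+\sum_e\rho_e=\operatorname{cut}(y)$.

Suppose that $\operatorname{cut}(y)\ge c$. Order the labels of $t$ as $0,\ y_t,\ 3-y_t$. Let $\hat q_t(0)=0$ and $\hat q_t(1)=\hat q_t(2)=q_t(y_t)$. Let $\hat g_e=\rho_e$ on $\{1,2\}^2$ and $\hat g_e=g$ elsewhere. This problem is supermodular, its lowest optimum is $y$, and (17) holds by the definition of $\rho_e$. It removes $0$ in every pixel.

Conversely, let a pixelwise auxiliary problem with lowest optimum $y$ remove $0$ in some pixel. It cannot remove $1$ or $2$. It improves the zero labeling, whose quality is positive, so it removes $0$ everywhere and $y\in\{1,2\}^T$.

The flows constructed in Theorem 3 do not depend on the directions of the pairs. Hence (5) with $b'=0$ holds in both directions, and gives $f(0)+f'(0)\le\rho_e-\kappa$. Summing (3) for $b=0$ over all pixels yields $\operatorname{cut}(y)>c-\frac12$.

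(b) Put $q=0$ and $g(i,j)=[i\ne j]$ for $i,j\in\{1,2\}$. If there is no cut of size at least $c$, the zero labeling is optimal, and the algorithm must keep $0$.

If $\operatorname{cut}(y)\ge c$, use the same ordering as in (a). Let $\hat q=0$, $\hat g_e(0,0)=\kappa-[y_t\ne y_{t'}]$, $\hat g_e=0$ on $\{1,2\}^2$, and $\hat g_e=-4m$ elsewhere. This problem is supermodular with lowest optimum $y$.

The termwise inequality is an equality at $(0,0)$ and on $\{1,2\}^2$. At the remaining pairs it holds because $g\ge0$ on $\{1,2\}^2$. So the algorithm must remove $0$, and it thereby decides the cut problem. ∎

Part (a) is consistent with Theorem 3, because our algorithm may also remove labels that no auxiliary problem removes.

## Conclusion

For finite-valued second-order problems, one polynomial computation removes every label that a pixelwise auxiliary problem or MQPBO removes under any ordering. The number of labels may be part of the input. In this sense the choice of orderings and splittings left open in [5] is unnecessary for its four non-iterative constructions.

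The guarantee concerns auxiliary problems built for the given problem, and not arbitrary sequences of them applied to successively reduced problems. It is not claimed for the iterative construction of [5], or for the optical flow construction based on it. Theorem 6 shows that some restriction on the auxiliary problems is necessary unless P = NP.

Terms of higher order are not treated here. The time bound relies on the ellipsoid method, and it remains open whether $K^*$ can be computed by a fast combinatorial algorithm.

1. *Schlesinger M.I.* Syntactic analysis of two-dimensional visual signals in the presence of noise // Cybernetics. – 1976. – **12**. – P. 612–628.
2. *Schlesinger M.I., Flach B.* Some solvable subclasses of structural recognition problems // Czech Pattern Recognition Workshop. – 2000. – P. 55–61.
3. *Werner T.* A linear programming approach to max-sum problem: a review // IEEE Trans. on PAMI. – 2007. – **29**(7). – P. 1165–1179.
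4. *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max, +) problems // DAGM-Symposium. – 2003. – P. 402–409.
5. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
6. *Kohli P., Shekhovtsov A., Rother C., Kolmogorov V., Torr P.* On partial optimality in multi-label MRFs // ICML. – 2008.
7. *Windheuser T., Ishikawa H., Cremers D.* Generalized roof duality for multi-label optimization: optimal lower bounds and persistency // ECCV. – 2012.
8. *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems. – 2011. – arXiv:1109.1149.
9. *Shekhovtsov A.* Maximum persistency in energy minimization. – Research report, 2014. – arXiv:1404.3653.
10. *Swoboda P., Shekhovtsov A., Kappes J.H., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models // IEEE Trans. on PAMI. – 2016. – arXiv:1410.6641.
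11. *Shekhovtsov A., Swoboda P., Savchynskyy B.* Maximum persistency via iterative relaxed inference in graphical models // IEEE Trans. on PAMI. – 2018. – arXiv:1508.07902.
12. *Lasters I., De Maeyer M., Desmet J.* Enhanced dead-end elimination in the search for the global minimum energy conformation of a collection of protein side chains // Protein Engineering. – 1995. – **8**. – P. 815–822.
13. *Kolmogorov V., Thapper J., Živný S.* The power of linear programming for general-valued CSPs // SIAM J. Computing. – 2015. – **44**(1). – P. 1–36.
14. *Topkis D.M.* Minimizing a submodular function on a lattice // Operations Research. – 1978. – **26**(2). – P. 305–321.
15. *Grötschel M., Lovász L., Schrijver A.* Geometric Algorithms and Combinatorial Optimization. – Springer, 1988. – Chapters 6 and 10.
16. *Garey M.R., Johnson D.S., Stockmeyer L.* Some simplified NP-complete graph problems // Theoretical Computer Science. – 1976. – **1**(3). – P. 237–267.
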